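\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\ten T}
\newcommand{\X}{\ten X}
\newcommand{\Z}{\ten Z}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Spurious Local Minima of Tucker Decomposition\\ with Noise or Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frandsen and Ge proved that regularized least squares for Tucker decomposition has no spurious local minima when the tensor is exactly low rank and fully observed. They asked what happens with noise or missing entries. For matrices, the benign landscape survives both. We show that for $d\times d\times d$ tensors it survives neither. At every fixed rank, exponentially small Gaussian noise creates exponentially many spurious local minima, and such minima persist under exponentially many Gaussian measurements. At rank one we find the sharp threshold: they disappear at noise level $\exp(-(\frac12\log2-\frac13+o(1))d)$. We also show that noiseless completion of a perfectly incoherent rank-one tensor has exponentially many spurious local minima at every fixed sampling rate $p<1$. These minima are themselves incoherent, so the usual regularizers do not remove them.
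\end{abstract}

\section{Introduction}

A Tucker decomposition represents a tensor $\T\in\R^{d\times d\times d}$ by a small core and three factor matrices. Fitting it by least squares is a nonconvex problem. For matrices, we understand why such nonconvexity is harmless. Low rank approximation has no spurious local minima \cite{BH}. Neither do matrix sensing \cite{BNS} and regularized matrix completion \cite{GLM,GJZ}, once the number of observations is nearly linear in $d$.

Frandsen and Ge \cite{FG} began the corresponding theory for Tucker decomposition. They proved that every local minimum of a regularized objective is global when $\T$ is known exactly, and they left noise and completion as open problems. Later work treats exact tree tensor networks \cite{FWBH}, and sensing under the different notion of tubal rank \cite{AHLL}. The standard guarantees for imperfect data rely on spectral initialization. For a well conditioned tensor of unit norm, they need entrywise noise $\sigma\lesssim d^{-3/4}$ \cite{ZX} or about $d^{3/2}$ entries \cite{XY,CLPC}. One might expect the landscape to become benign at some larger polynomial signal strength or sample size.

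We show that it does not. Our first result (Theorem~\ref{thm:noise}) gives exponentially many spurious local minima for every low rank $\T$, even with noise $\sigma=e^{-cd}$ or with $e^{cd}$ Gaussian measurements. For rank one it identifies the exact exponent at which the noisy landscape becomes benign. Our second result (Theorem~\ref{thm:comp}) gives exponentially many incoherent spurious local minima for noiseless tensor completion, even when $99.9\%$ of the entries are observed.

The closest earlier work concerns the symmetric rank-one spiked model with $\sigma$ of order $d^{-1/2}$, where signal and noise have comparable spectral norms. Ben Arous, Mei, Montanari and Nica \cite{BMMN} computed expected numbers of local optima in that regime, and Ros et al.\ \cite{RBBC} studied typical numbers by the replica method. These papers observe that optima nearly orthogonal to the signal persist, because the signal is flat there. We use the same mechanism, but obtain high probability statements when the noise is far weaker than the signal. Local minima of Tucker approximation have also been observed numerically \cite{IAVD}. For pure noise, critical points were counted in \cite{ABC,Sub} for symmetric tensors and in \cite{Kiv} for bipartite models, and the spectral norm of an asymmetric Gaussian tensor was found in \cite{DM,BS}. Our exponent equals the complexity of local minima of the spherical $3$-spin model in \cite{ABC}.

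The main difficulty is that a typical local minimum of the noise is destroyed by a strong signal. Only those that are exceptionally close to orthogonal to it survive. We therefore need exponentially many stable minima of an asymmetric noise tensor, which we get from a second moment calculation in closed form. For Gaussian data, rotation invariance then supplies the exceptional minima. Completion has no such invariance. There we resample a small fraction of the entries, follow all the minima at once, and show that some of them arrive at the right place.

\section{Preliminaries}

\subsection{Notation and Basic Facts}

For $\ten S\in\R^{r\times r\times r}$ and $\bm A,\bm B,\bm C\in\R^{r\times d}$, let
$\ten S(\bm A,\bm B,\bm C)_{ijk}=\sum_{lmn}\ten S_{lmn}\bm A_{li}\bm B_{mj}\bm C_{nk}$.
These tensors form the set $\M_r$ of multilinear rank at most $(r,r,r)$. The \emph{mode spans} of $\X$ are the column spans of its flattenings $\X_{(1)},\X_{(2)},\X_{(3)}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. Entries are indexed by $e\in[d]^3$.

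All limits are as $d\to\infty$, and ``whp'' means with probability $1-o(1)$. Constants $c,C>0$ may depend on the fixed parameters but not on $d$. We put $\ell=\log d$, and $\tO$ hides powers of $\ell$.

We use two standard facts. If $\Z$ has independent centered entries of subgaussian norm at most $K$, a net argument gives $\|\Z\|_2\le CK\sqrt d$, both whp and in expectation. Also $|\ip{\Z,\X}|\le C\|\Z\|_2\|\X\|$ when $\X$ has bounded multilinear rank.

\subsection{Optimization Problems}

Let $\T\in\M_r$ with $\|\T\|=1$. Its rank may be smaller than $r$, so overparameterization is allowed. Let $\ten E,\ten G_1,\dots,\ten G_m$ have independent standard Gaussian entries, and let $\Omega$ contain each entry independently with probability $p$. We study
\[
L_{\rm noise}(\X)=\|\X-\T-\sigma\ten E\|^2,\quad
L_{\rm sense}(\X)=\frac1m\sum_{i=1}^m\ip{\ten G_i,\X-\T}^2,\quad
L_{\rm comp}(\X)=\frac1p\sum_{e\in\Omega}(\X-\T)_e^2 .
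\]
For any of these losses $L$, the objective of \cite{FG} is $f=L(\ten S(\bm A,\bm B,\bm C))+\lambda R$, where
\[
R=\Big(\|\bm A\bm A^\top-\ten S_{(1)}\ten S_{(1)}^\top\|^2+\|\bm B\bm B^\top-\ten S_{(2)}\ten S_{(2)}^\top\|^2+\|\bm C\bm C^\top-\ten S_{(3)}\ten S_{(3)}^\top\|^2\Big)^2 .
\]
A \emph{bad minimum} is a local minimizer $\X$ of $L$ on $\M_r$ that has multilinear rank exactly $(r,r,r)$, has positive definite Hessian along $\M_r$, and satisfies
\[
\|\X\|=o(1),\qquad L(\X)\ge L(\T)+1-o(1).
\]
It is enough to work on $\M_r$, by the following lemma.

\begin{lemma}\label{lem:lift}
Every local minimizer of $L$ on $\M_r$ has a representation with $R=0$, and this is a local minimizer of $f$ for all $\lambda\ge0$. Conversely, if $r=1$, $\lambda>0$ and $L=L_{\rm noise}$, every local minimizer of $f$ has $R=0$ and represents a local minimizer on $\M_1$.
\end{lemma}
\begin{proof}
Take a representation of least norm. For symmetric $\bm H$, replacing $(\ten S,\bm A)$ by $(\ten S(e^{-t\bm H},\bm I,\bm I),e^{t\bm H}\bm A)$ preserves the tensor. Differentiating the squared norm at $t=0$ gives $\bm A\bm A^\top=\ten S_{(1)}\ten S_{(1)}^\top$, and likewise in the other modes. Nearby parameters represent nearby tensors and have $R\ge0$, which proves the first claim.

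For the converse, \cite[Lemma 1]{FG} states that $R=0$ at critical points of $f$. Its proof applies to any target tensor. When $r=1$, this means that the four parameters have equal norms, and every nearby tensor in $\M_1$ has a nearby representation of that kind.
\end{proof}

\section{Optimization Landscape with Gaussian Data}

\begin{theorem}\label{thm:noise}
For each $r\ge1$ there is $\gamma_r>0$, with $\gamma_1=\frac12\log2-\frac13$, such that the following hold whp for any fixed $\gamma>0$ and any deterministic $\T\in\M_r$ of unit norm.
\begin{enumerate}
\item If $\gamma<\gamma_r$ and $e^{-\gamma d}\le\sigma=o(d^{-1/2})$, then $L_{\rm noise}$ has at least $e^{cd}$ bad minima.
\item If $\gamma<\gamma_r$, $m/d\to\infty$ and $m\le e^{2\gamma d}$, then $L_{\rm sense}$ has at least $e^{cd}$ bad minima.
\item If $r=1$, $\gamma>\gamma_1$ and $0<\sigma\le e^{-\gamma d}$, then $L_{\rm noise}$ has exactly one local minimizer on $\M_1$. For $\lambda>0$, all local minima of $f$ are then global.
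\end{enumerate}
\end{theorem}

Put $\Sigma=3\gamma_1=\frac32\log2-1$. The proof has four steps.

\step{Weighting approximate critical points} We put a measure on approximate rank-one critical points of pure noise, and show that it is exponentially spread out (Section~\ref{sec:weights}).

\step{Finding many wells} Sums of $r$ samples from this measure lie near stable local minima of pure noise, which we call wells (Section~\ref{sec:wells}).

\step{Hiding from the signal} A well survives the signal if its mode spans are almost orthogonal to those of $\T$ (Section~\ref{sec:hide}).

\step{Ruling out minima at smaller noise} A first moment bound gives the matching threshold (Section~\ref{sec:upper}).

\subsection{Weighting Approximate Critical Points}\label{sec:weights}

For a triple $w=(x,y,z)$ of unit vectors, let $\X_w=x\otimes y\otimes z$. Let $\Pi_w$ be the orthogonal projection onto the $(3d-2)$-dimensional tangent space
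\[
V_w=\{\xi\otimes y\otimes z+x\otimes\eta\otimes z+x\otimes y\otimes\zeta\}.
\]
The \emph{overlap} of $w$ and $w'$ is $q=(\ip{x,x'},\ip{y,y'},\ip{z,z'})$. A summand from $V_w$ and a summand from $V_{w'}$ always share a mode in which neither has a free vector. Hence
\begin{equation}\label{eq:angle}
|\ip{\X,\X'}|\le C\|q\|_\infty\|\X\|\|\X'\|\qquad(\X\in V_w,\ \X'\in V_{w'}).
\end{equation}

Fix $u\in(2\sqrt2,3)$, and put $\epsilon=\ell^{-7}$ and $\kappa=1/(1+\epsilon^2)$. Fix a smooth nondecreasing $h$ that equals $t/2$ on $[0,1]$ and is constant on $[2,\infty)$. For a noise tensor $\Z$, define
\[
\ten D_w=\Pi_w\Z-u\sqrt d\,\X_w,\qquad Q_w=\frac d{\epsilon^2}\,h\Big(\frac{\|\ten D_w\|^2}d\Big),\qquad W_w=e^{-Q_w}.
\]
Call $w$ \emph{flat} if each of $x,y,z$ has $\|\cdot\|_\infty\le\ell/\sqrt d$ and $|\ip{\bm 1,\cdot}|\le\ell$. Flat triples have mass $1-o(1)$ under the uniform probability measure $dw$. Let $\Xi=\int_{\rm flat}W_w\,dw$, and let $\mu$ be the probability measure $W_w\,dw/\Xi$ on flat triples.

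For the rest of this section $\Z$ is standard Gaussian. Up to an additive error $e^{-d/(2\epsilon^2)}$, which is negligible in all moments below, $W_w$ equals $\exp(-\|\ten D_w\|^2/(2\epsilon^2))$. For a Gaussian vector $G\in\R^n$,
\begin{equation}\label{eq:density}
\E e^{-\|G-v\|^2/(2\epsilon^2)}=(2\pi\epsilon^2)^{n/2}\times\big(\text{density of }G+\epsilon N\text{ at }v\big),
\end{equation}
where $N$ is an independent standard Gaussian vector. So $\E W_w=(1+o(1))\overline W$, where
\[
\overline W=(\epsilon^2\kappa)^{(3d-2)/2}e^{-\kappa u^2d/2}\ge e^{-Cd\log\ell}.
\]

Now take a pair $w,w'$. We may assume $0<|q_j|<1$, and we put $s_j=q_j^2$ and $P=\kappa q_1q_2q_3$. Let $J$ be the tensor product of the three reflections that exchange the vectors of $w$ and $w'$. Then $J\ten D_{w'}=\Pi_wJ\Z-u\sqrt d\,\X_w$, and its cross-covariance with $\ten D_w$ is the symmetric operator $\bm K=\Pi_wJ|_{V_w}$. By \eqref{eq:density}, the pair moment is
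\begin{equation}\label{eq:pair}
\overline W^2\det(\bm I-\kappa^2\bm K^2)^{-1/2}e^{\kappa u^2gd},\qquad g=1-\ip{\X_w,(\bm I+\kappa\bm K)^{-1}\X_w}.
\end{equation}
On tensors $\xi\otimes y\otimes z$ with $\xi\perp x,x'$, the operator $\bm K$ multiplies by $q_2q_3$, and similarly in the other modes. Four dimensions remain. Write $x'=q_1x+\sqrt{1-s_1}\,\bar x$, and so on. In the basis $\X_w$, $\bar x\otimes y\otimes z$, $x\otimes\bar y\otimes z$, $x\otimes y\otimes\bar z$,
\[
\bm I+\kappa\bm K=\bm D+Pvv^\top,\qquad \bm D={\rm diag}\big(1,(1-P/s_j)_{j\le3}\big),\qquad v=\big(1,(\sqrt{1-s_j}/q_j)_{j\le3}\big).
\]
This matrix is positive definite. The Sherman--Morrison formula gives
\begin{equation}\label{eq:g}
g=\frac{P\det\bm D}{\det(\bm D+Pvv^\top)},\qquad \frac1g=1+\frac1P+\sum_{j=1}^3\frac{1-s_j}{s_j-P}\quad\text{if }g\ne0.
\end{equation}
Each $q_j$ has density at most $\sqrt d\,(1-s_j)^{(d-3)/2}$, so the relevant exponent is
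\[
\Psi(q)=\kappa u^2g-I,\qquad I=\frac12\sum_{j=1}^3\log\frac{1-P^2/s_j}{1-s_j}.
\]

\begin{lemma}\label{lem:psi}
We have $g\le1/2$, and the following hold uniformly in $\kappa\in(0,1)$.
\begin{enumerate}
\item There is an absolute $c_0>0$ such that $u^2\le8+c_0$ implies $\Psi(q)\le-c_0\|q\|_\infty^2$.
\item For each $\delta>0$ there is $\tau>0$ such that $u^2\le8+\tau$ and $\|q\|_\infty^2\ge1-\tau$ imply $\Psi(q)\le-\Sigma+\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s_1$ be the largest $s_j$. We have $e^{2I}\ge\prod_{j<k}(1-s_js_k)/\prod_j(1-s_j)$. Using either $1-s_1s_j\ge1-s_j$ or $1-s_js_k\ge2\sqrt{s_k(1-s_j)(1-s_k)}$, we get
\begin{equation}\label{eq:I}
e^{2I}\ge\frac{1-s_2s_3}{1-s_1}\ge1+s_1,\qquad e^{2I}\ge8\sqrt{s_1s_2s_3}.
\end{equation}

Suppose $g>0$. Since $s_js_k>P^2$, at most one $s_j$ is at most $P$. So \eqref{eq:g} forces $0<P<s_j$ for all $j$. For $P<s<1$, the summands of $1/g$ and of $2I$ are convex in $\log s$. Indeed, their second derivatives are
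\[
\frac{(1-P)s(s+P)}{(s-P)^3}>0\qquad\text{and}\qquad\frac s{(1-s)^2}-\frac{P^2/s}{(1-P^2/s)^2}>0 .
\]
Thus replacing every $s_j$ by their geometric mean $s$ keeps $P$ fixed, does not decrease $g$, and does not increase $I$. With $\rho=\kappa\sqrt s$ and $t=s(1-\rho^2)/(1-s)\ge s$, substitution gives
\[
I\ge\tfrac32\log(1+t),\qquad g\le\frac t{t+3+(1+t)/\rho+2\rho}.
\]
Maximizing over $0<\rho\le1$ gives $8g\le\phi(t)\le4$, where
\[
\phi(t)=\frac{8t}{t+3+2\sqrt{2+2t}}\quad(t\le1),\qquad\phi(t)=\frac{4t}{t+3}\quad(t\ge1).
\]
On $(0,1]$, concavity gives $6\sqrt{2+2t}\ge7+5t$, so $\phi(t)\le3t/(2+t)<\frac32\log(1+t)$. On $[1,\infty)$, the difference $\frac32\log(1+t)-\phi(t)$ starts at $\Sigma>0$ and has derivative $3(t-1)^2/(2(1+t)(t+3)^2)\ge0$. The ratio of $\phi(t)$ to $\frac32\log(1+t)$ tends to $16/(9+6\sqrt2)<1$ at zero and to $0$ at infinity. Hence $8g\le(1-c)I$ for an absolute $c>0$. This also holds when $g\le0$, and with \eqref{eq:I} it proves the first claim.

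For the second claim, if some $s_j\le1-\sqrt\tau$, then $I\ge\frac14\log(1/\tau)$ by \eqref{eq:I}, which suffices. Otherwise all $s_j$ exceed $1-\sqrt\tau$. If $g\le0$, use the last bound in \eqref{eq:I}. If $g>0$, then $t\ge1-\sqrt\tau$, so $I-8g\ge\Sigma-O(\sqrt\tau)$.
\end{proof}

From now on $u^2\le8+c_0$. Integrating \eqref{eq:pair} shows that if $\Psi\le-b$ on a set $\mathcal Q$ of overlaps, for a constant $b\ge0$, then
\begin{equation}\label{eq:second}
\E\iint_{q\in\mathcal Q}W_wW_{w'}\,dw\,dw'\le d^{O(1)}e^{-bd}\,\overline W^2 .
\end{equation}
We combine this with concentration, following Frieze \cite{Fri}.

\begin{lemma}\label{lem:mu}
Whp, $\Xi\ge e^{-o(d)}\overline W$ and $\mu(\|\ten D_w\|>\epsilon\ell\sqrt d)=o(1)$. For $\mathcal Q$ and $b$ as above, whp $\mu^{\otimes2}(q\in\mathcal Q)\le e^{-bd+o(d)}$.
\end{lemma}
\begin{proof}
By Paley--Zygmund and \eqref{eq:second} with $b=0$, we have $\Pr[\Xi\ge\E\Xi/2]\ge e^{-\tO(\sqrt d)}$. Each $Q_w$ is $\tO(\sqrt d)$-Lipschitz in $\Z$, and hence so is $\log\Xi$. Therefore
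\begin{equation}\label{eq:conc}
\Pr[\,|\log\Xi-\E\log\Xi|\ge t\,]\le2\exp(-t^2/\tO(d)).
\end{equation}
Together these give $\log\Xi\ge\log\overline W-\tO(d^{3/4})$ whp. If $\|\ten D_w\|>\epsilon\ell\sqrt d$, then $W_w\le e^{-\ell^2d/2}$, which proves the second claim. The last follows from \eqref{eq:second} and Markov's inequality.
\end{proof}

\subsection{Finding Many Wells}\label{sec:wells}

A \emph{frame} is a triple $(\bm A,\bm B,\bm C)$ of $r\times d$ matrices with orthonormal rows $x_l,y_l,z_l$. Let $\ten I$ be the diagonal core with unit diagonal entries. Each frame gives a chart of $\M_r$ for small $\theta$:
\[
\X(\theta)=(u\ten I+\theta_0)\big(\bm A+\theta_1/u,\ \bm B+\theta_2/u,\ \bm C+\theta_3/u\big),\qquad\theta_1\bm A^\top=\theta_2\bm B^\top=\theta_3\bm C^\top=0.
\]
We call the three matrix arguments the \emph{factors} at $\theta$. The linear term $\X^{(1)}(\theta)$ of this polynomial is an isometry. Its quadratic term is given by
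\begin{align*}
u\,\X^{(2)}(\theta)={}&\ten I(\theta_1,\theta_2,\bm C)+\ten I(\theta_1,\bm B,\theta_3)+\ten I(\bm A,\theta_2,\theta_3)\\
&+\theta_0(\theta_1,\bm B,\bm C)+\theta_0(\bm A,\theta_2,\bm C)+\theta_0(\bm A,\bm B,\theta_3).
\end{align*}
With $\ten N=\Z/\sqrt d-\X(0)$, the pure noise objective is
\begin{equation}\label{eq:F}
F(\theta)=\|\X(\theta)-\Z/\sqrt d\|^2=F(0)-2\ip{\ten N,\X^{(1)}(\theta)}+\|\theta\|^2-2\ip{\ten N,\X^{(2)}(\theta)}+O(\|\theta\|^3).
\end{equation}
Its first three derivatives are bounded on the unit ball when $\|\Z\|_2\le C\sqrt d$.

Call the frame a \emph{well} if $\|\nabla F(0)\|=o(1)$ and $\nabla^2F(0)\succeq(1-2\sqrt2/u)\bm I$. Then $F$ is strongly convex on a ball of constant radius, and its minimizer $\theta^*$ in that ball has norm $o(1)$. In a family of wells, all such bounds are meant uniformly.

\begin{lemma}\label{lem:chevet}
For a fixed frame, $\E\sup_{\|\theta\|=1}\ip{\Z,u\X^{(2)}(\theta)}\le(\sqrt2+o(1))\sqrt d$.
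\end{lemma}
\begin{proof}
Let $\xi_l,\eta_l,\zeta_l$ be the rows of $\theta_1,\theta_2,\theta_3$. The process is a sum of $3r$ terms such as $\xi_l^\top\bm G\eta_l$, and of terms such as $(\theta_0)_{lmn}\ip{\xi_l,g_{mn}}$. These Gaussian matrices and vectors are independent, being disjoint blocks of $\Z$ in bases that extend the frame.

We use the comparison of Chevet and Gordon \cite{Gor}. Adding an independent Gaussian term $\|\xi\|\|\eta\|g_0$ to each $\xi^\top\bm G\eta$ can only increase the expected supremum. Now replace each such sum by $\|\eta\|\ip{g,\xi}+\|\xi\|\ip{g',\eta}$, with fresh Gaussian vectors. This preserves variances and lowers covariances by
\[
(\|\xi\|\|\xi'\|-\ip{\xi,\xi'})(\|\eta\|\|\eta'\|-\ip{\eta,\eta'})\ge0 .
\]
By Slepian's lemma the expected supremum again can only increase.

Only $O(1)$ Gaussian vectors remain. The matrix they form has expected spectral norm at most $\sqrt d+O(1)$. The process is at most this norm times
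\[
\sum_l\|\xi_l\|\big(\|\eta_l\|^2+\|\zeta_l\|^2+\|(\theta_0)_{l\cdot\cdot}\|^2\big)^{1/2}+\text{two symmetric sums}.
\]
With $t=1-\|\theta_0\|^2$, Cauchy--Schwarz bounds this by $\sqrt{t(2t+3(1-t))}\le\sqrt2$.
\end{proof}

The overlap of two frames is the largest of $\|\bm A\bm A'^\top\|_2$, $\|\bm B\bm B'^\top\|_2$ and $\|\bm C\bm C'^\top\|_2$.

\begin{lemma}\label{lem:wells}
There are constants $\Sigma_r>0$, with $\Sigma_1=\Sigma$, with the following property. For each $0<b<\Sigma_r$ one can choose $u$ and $\tau>0$ so that whp there are $e^{bd}$ wells with pairwise overlaps at most $1-\tau$. All but an $o(1)$ fraction of the pairs have overlap $o(1)$.
\end{lemma}
\begin{proof}
We transfer exponentially likely events from fixed points to samples from $\mu$, as in the planting method of \cite{AC}. By Lemmas~\ref{lem:psi} and~\ref{lem:mu}, whp independent samples $w_1,\dots,w_r$ have overlaps $o(1)$ and $\|\ten D_{w_l}\|=o(\sqrt d)$.

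Fix any tuple with overlaps $o(1)$, and orthonormalize its vectors to get a frame. Let $\Pi$ project onto $\sum_lV_{w_l}$, and put $\ten Y=(\bm I-\Pi)\Z/\sqrt d$. By \eqref{eq:angle}, the spaces $V_{w_l}$ are nearly orthogonal. This has two consequences. First, \eqref{eq:density} gives $\E\prod_lW_{w_l}\le e^{o(d)}\overline W^r$. Second, if every $\|\ten D_{w_l}\|=o(\sqrt d)$, then $\|\ten N-\ten Y\|=o(1)$.

For fixed $\delta>0$, let $B$ be the event that some unit $\theta$ has
\[
\ip{\ten Y,\X^{(1)}(\theta)}>\delta\qquad\text{or}\qquad\ip{\ten Y,\X^{(2)}(\theta)}>\sqrt2/u+\delta .
\]
The first supremum has mean $o(1)$. Indeed, $(\bm I-\Pi)\X^{(1)}$ has norm $o(1)$ on the subspace $\theta_0=0$, which has dimension $O(d)$ and codimension $r^3$. The second has mean at most $\sqrt2/u+o(1)$, by Lemma~\ref{lem:chevet} and Jensen's inequality. Gaussian concentration gives $\Pr[B]\le e^{-c\delta^2d}$.

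Since $\ten Y$ is independent of the weights, $\E[1_B\prod_lW_{w_l}]\le e^{-c\delta^2d+o(d)}\overline W^r$. Integrate over tuples and use $\Xi\ge e^{-o(d)}\overline W$. Whp, tuples satisfying $B$ have $\mu^{\otimes r}$-mass $o(1)$. Letting $\delta\to0$ slowly and using \eqref{eq:F}, a sampled tuple gives a well with probability $1-o(1)$.

For $r\ge2$, call two triples close if $\|q\|_\infty\ge1/(2r)$, and put $\Sigma_r=c_0/(4r^2)$. For $r=1$, call them close if $\|q\|_\infty^2\ge1-\tau$, with $\tau$ and $u$ from Lemma~\ref{lem:psi}(2) for some $\delta<\Sigma-b$. In both cases, Lemma~\ref{lem:mu} bounds the mass of close pairs by $e^{-b'd}$ for some $b'>b$.

Sample $\lceil2e^{bd}\rceil$ tuples. Discard those that do not give wells, and those that contain a triple close to a triple of another tuple. Whp only an $o(1)$ fraction is lost. The rest satisfy the lemma after decreasing $\tau$, because two independent samples have overlap $o(1)$ whp.
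\end{proof}

\subsection{Hiding from the Signal}\label{sec:hide}

\begin{lemma}\label{lem:hide}
Suppose that a function $F$ on a chart has a critical point $\theta^*=o(1)$, and Hessian at least $c\bm I$ on a ball of constant radius. Suppose that the factors at $\theta^*$ have projections of norm at most $\rho=o(1)$ onto the mode spans of $\T$. If $\chi$ and its first two derivatives are $o(1/\rho)$, then $F(\theta)+\chi(\theta)\ip{\T,\X(\theta)}$ has a local minimizer within $\rho$ of $\theta^*$, with positive definite Hessian.
\end{lemma}
\begin{proof}
The function $\ip{\T,\X(\theta)}$ is trilinear in the three projected factors. On $\|\theta-\theta^*\|\le\rho$, its value, gradient and Hessian are therefore $O(\rho^3)$, $O(\rho^2)$ and $O(\rho)$. So the added term is $o(\rho^2)$ and has Hessian $o(1)$. On the boundary of this ball, $F\ge F(\theta^*)+c\rho^2/2$. The minimum over the ball is thus interior.
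\end{proof}

The lemma has no matrix analogue, because the Hessian of a bilinear signal term does not shrink with $\rho$.

\subsection{Ruling Out Minima at Smaller Noise}\label{sec:upper}

\begin{lemma}\label{lem:upper}
If $r=1$ and $0<\sigma\le e^{-\gamma d}$ with $\gamma>\gamma_1$, then whp $L_{\rm noise}$ has exactly one local minimizer on $\M_1$.
\end{lemma}
\begin{proof}
Write $\T=a\otimes b\otimes c$ with unit vectors, and $\ten Y=\T+\sigma\ten E$. Zero is not a local minimizer, since $\ten Y\ne0$. So a local minimizer is $s\X_w$, where $s=\ip{\ten Y,\X_w}>0$ and $w$ locally maximizes $G(w)=\ip{\ten Y,\X_w}/\sigma$.

Let $\alpha$ be the overlap of $w$ with $(a,b,c)$. Locally optimal rank-one matrix approximations are globally optimal, so $\|\ten Y(x,\cdot,\cdot)\|_2=s$, and likewise in the other modes. Hence
\[
\|\alpha\|_\infty\le s+\sigma\|\ten E\|_2\le\alpha_1\alpha_2\alpha_3+2\sigma\|\ten E\|_2 .
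\]
Whp this leaves two cases: $s\X_w=\T+o(1)$, or $\|\alpha\|_\infty\le C\sigma\sqrt d$. In a chart around $\T$, the loss is a $C^2$-small perturbation of $\|\X-\T\|^2$, up to a constant. It is strongly convex there, so the first case gives at most one minimizer.

We bound the expected number of local maxima in the second case by the Kac--Rice formula \cite[Chapter 6]{AW}. Put $n=3(d-1)$. At each $w$ the gradient of $G$ has identity covariance, and the Hessian is $\bm H+\bm H'-G\bm I$. Here $\bm H'$ is deterministic, with rank at most $3$ and norm $O(\sqrt d)$. The symmetric matrix $\bm H$ has three zero diagonal blocks, and independent standard Gaussian entries in the blocks above them. The gradient, $\bm H$ and $G$ are independent, and $G$ has variance $1$ and mean $o(1)$.

The region has relative volume $O((\sigma d)^3)$, and ${\rm vol}(S^{d-1})^3(d/2\pi)^{n/2}=e^{3d/2+o(d)}$. So the expected number is at most
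\[
\sigma^3e^{3d/2+o(d)}\ \E\prod_{i=1}^n\big(G/\sqrt d-\lambda_i\big)_+ ,
\]
where $\lambda_i$ are the eigenvalues of $(\bm H+\bm H')/\sqrt d$.

Every row of $\bm H$ has total variance $2(d-1)$. The empirical law of the $\lambda_i$ therefore converges to the semicircle law $\varrho$ on $[-2\sqrt2,2\sqrt2]$ \cite{AZ}. For Lipschitz $\varphi$, the sum $\sum_i\varphi(\lambda_i)$ is an $O(1)$-Lipschitz function of the Gaussian entries \cite{GZ}.

Condition on $t=G/\sqrt d$ and fix $\delta>0$. Taking $\varphi(\lambda)=\log\max(t-\lambda,\delta)$ bounds the $L^2$ norm of the product by $\exp(n\int\varphi\,d\varrho+o(d))$, uniformly in $t$. If $t<2\sqrt2-\delta$, the same concentration shows that the product vanishes except with probability $e^{-cd^2}$. Letting $\delta\to0$, the exponential rate of the expected number is at most
\[
-3\gamma+\frac32+\max_{t\ge2\sqrt2}\Big(3\int\log(t-\lambda)\,d\varrho(\lambda)-\frac{t^2}2\Big).
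\]
The function being maximized has derivative at most $3/\sqrt2-t<0$. At $t=2\sqrt2$ the integral is $\frac12\log2+\frac12$. The rate is thus at most $\Sigma-3\gamma<0$, so whp the second case does not occur. A global minimizer exists because $\M_1$ is closed and the loss is coercive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\begin{proof}
Part 3 follows from Lemmas~\ref{lem:lift} and~\ref{lem:upper}. For part 1, put $\gamma_r=\Sigma_r/(3r^2)$ and $\rho=e^{-\gamma d}$. Apply Lemma~\ref{lem:wells} to $\Z=\ten E$ with $3r^2\gamma<b<\Sigma_r$. In each chart,
\[
\frac{L_{\rm noise}(\sigma\sqrt d\,\X(\theta))}{\sigma^2d}=F(\theta)-\frac2{\sigma\sqrt d}\ip{\T,\X(\theta)}+\text{constant}.
\]
By rotation invariance of $\ten E$, we may rotate the three modes of $\T$ independently and uniformly at random. Its mode spans then lie in the column spans of independent $d\times r$ Gaussian matrices $\bm\Gamma_1,\bm\Gamma_2,\bm\Gamma_3$, which are independent of the wells.

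Call a well hidden if, for $j=1,2,3$, the product of its $j$th factor at $\theta^*$ with $\bm\Gamma_j$ has all entries in $[-\rho,\rho]$. This has probability $(1+o(1))p_0$, where $p_0=(2\rho/\sqrt{2\pi})^{3r^2}$. For two wells, the joint Gaussian density is bounded in terms of $\tau$, so both are hidden with probability $O(p_0^2)$. If their overlap is $o(1)$, this probability is $(1+o(1))p_0^2$. By Chebyshev's inequality, whp at least $\frac12e^{bd}p_0\ge e^{cd}$ wells are hidden.

Whp each $\bm\Gamma_j$ has least singular value at least $\sqrt d/2$. Also $\rho/(\sigma\sqrt d)\to0$. So Lemma~\ref{lem:hide} gives a local minimizer for every hidden well. These have distinct mode spans. Each has $\|\X\|=O(\sigma\sqrt d)=o(1)$, and
\[
L_{\rm noise}(\X)-L_{\rm noise}(\T)=\|\X-\T\|^2-2\sigma\ip{\ten E,\X-\T}=1-o(1).
\]

For part 2, write $\ten G_i=\ten G_i'+(g_i-\ip{\ten G_i',\T})\T$, with independent standard Gaussian $\ten G_i'$ and $g_i$. Then
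\[
L_{\rm sense}(\X)=\frac1m\sum_i\Big(\ip{\ten G_i',\X}-g_i+\ip{\T,\X}\big(g_i-\ip{\ten G_i',\T}\big)\Big)^2 .
\]
Let $L_0(\X)=\frac1m\sum_i(\ip{\ten G_i',\X}-g_i)^2$. This does not involve $\T$, and its law is rotation invariant. Its linear term is $-2\sigma\ip{\Z,\X}$, where $\Z=\sum_ig_i\ten G_i'/\|g\|$ is standard Gaussian and $\sigma=\|g\|/m=(1+o(1))m^{-1/2}$ whp.

Since $m/d\to\infty$, whp $\frac1m\sum_i\ip{\ten G_i',\X}^2=(1+o(1))\|\X\|^2$ uniformly over tensors of any fixed multilinear rank \cite{RSS}. By polarization, $L_0(\sigma\sqrt d\,\X(\theta))/(\sigma^2d)$ differs from $F$ by a constant and a term that is $o(1)$ in $C^2$. So it has a strongly convex minimum $\theta^*=o(1)$ in every well. In the same scaling, $L_{\rm sense}-L_0$ is $\chi(\theta)\ip{\T,\X(\theta)}$, with $\chi=O(1/(\sigma\sqrt d))$ in $C^2$. The argument for part 1 now applies. The resulting minimizers have norm $o(1)$ and loss $1-o(1)$, while $L_{\rm sense}(\T)=0$.
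\end{proof}

\section{Spurious Local Minima for Tensor Completion}

Completion objectives are normally regularized to keep the factors incoherent, so we need minima that such a regularizer cannot remove. We find them in the most favorable instance: a rank-one tensor whose entries all have the same magnitude.

\begin{theorem}\label{thm:comp}
Fix $p\in(0,1)$ and let $r=1$. Let $\T=a\otimes b\otimes c$, where every coordinate of $a,b,c$ is $\pm d^{-1/2}$. Whp, $L_{\rm comp}$ has at least $e^{cd}$ bad minima $s\,x\otimes y\otimes z$, with $s=\Theta(1/d)$ and with unit vectors satisfying
\[
\|x\|_\infty,\ \|y\|_\infty,\ \|z\|_\infty\le2(\log d)^4/\sqrt d .
\]
\end{theorem}

The representation in Lemma~\ref{lem:lift} has factor entries $\tO(d^{-3/4})$. These points therefore remain local minima of $f$ after adding the penalty $\sum_i(|\bm A_i|-\alpha)_+^4$ of \cite{GLM} to each factor, for any $\alpha\ge d^{-1/2}$. They also survive a constraint on the normalized factors that permits coherence $\log^9d$.

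After changing signs, we may assume $a=b=c=\bm 1/\sqrt d$. Write $1_{e\in\Omega}/p=1+\nu\Z_e$, with $\nu=\sqrt{(1-p)/p}$. In this section $\Z$ denotes this tensor. Its entries are independent and bounded, with mean $0$ and variance $1$. Expanding the square gives
\begin{equation}\label{eq:comp}
\begin{gathered}
L_{\rm comp}\Big(\frac\nu d\X\Big)=L_{\rm comp}(0)+\frac{\nu^2}{d^2}\Big(F_{\Z}(\X)-\frac{2d}\nu\ip{\T,\X}\Big),\\
F_{\Z}(\X)=\|\X\|^2+\sum_e\Z_e\Big(\nu\X_e^2-\frac{2\X_e}{\sqrt d}\Big).
\end{gathered}
\end{equation}
For Lemma~\ref{lem:hide} we need wells whose overlaps with the signal are $o(1/d)$, far below the typical size $d^{-1/2}$. We first show that wells exist, then compute how they respond to resampling, and finally show that some reach such overlaps. Table~\ref{tab} lists the scales.

\begin{table}[h]
\centering
\begin{tabular}{ccl}
Symbol&Value&Role\\\hline
$\epsilon$&$\ell^{-7}$&width of the weight $W_w$\\
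$t_0$&$\ell^{-6}$&duration of resampling\\
$M$&$\ell^4$&target bound on $\sqrt d\,\|x\|_\infty$\\
$D$&$d\ell^{-5}$&budget for the potential
\end{tabular}
\caption{Scales in the proof of Theorem~\ref{thm:comp}, with $\ell=\log d$.\label{tab}}
\end{table}

\subsection{Wells for Bernoulli Noise}

We use a multiplicative form of Lindeberg's method; compare \cite{Cha}. An \emph{envelope} for a smooth function $Q$ of a tensor is a family of functions $b_e\ge0$ with two properties. First, $|\partial_e^jQ|\le b_e^j$ for $j=1,2,3$. Second, changing entry $e$ by $t$ changes $b_e$ by a factor of at most $e^{|t|}$. The sum of two envelopes is an envelope for the sum of the functions.

\begin{lemma}\label{lem:lind}
If $Q$ has an envelope with $b_e\le1$ and $\sum_eb_e^3\le B$ everywhere, then $|\log\E e^{Q(\Z)}-\log\E e^{Q(\ten E)}|\le CB$.
\end{lemma}
\begin{proof}
Take each entry independently from $\Z$ with probability $s$, and otherwise from $\ten E$. Let $\varphi(s)$ be the expectation of $e^Q$. Then $\varphi'(s)$ is the sum over $e$ of the effects of exchanging the two laws at entry $e$. Expand in that entry around zero. The terms of order at most two cancel. We have $|\partial_e^3e^Q|\le5b_e^3e^Q$, and this bound changes by a factor of at most $e^{4|t|}$ when the entry changes by $t$. So each effect is at most $C\,\E[b_e^3e^Q]$, and $|\varphi'|\le CB\varphi$.
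\end{proof}

\begin{lemma}\label{lem:bern}
For each fixed $\tau>0$, whp there is a set $\mathcal W$ of at least $e^{c\tau^2d}$ flat wells, with $\|\ten D_w\|\le t_0\sqrt d$ and pairwise overlaps at most $\tau$.
\end{lemma}
\begin{proof}
For flat $w$, the diagonal entries of $\Pi_w$ are at most $3\ell^4/d^2$. Hence
\begin{equation}\label{eq:flat}
\|\X\|_\infty\le2\ell^2\|\X\|/d\qquad(\X\in V_w).
\end{equation}
Thus $\partial_eQ_w$, $\partial_e^2Q_w$ and $\partial_e^3Q_w$ are $\tO(d^{-1/2})$, $\tO(d^{-2})$ and $\tO(d^{-7/2})$, respectively. Also $\|\nabla Q_w\|^2=\tO(d)$. So $b_{w,e}=|\partial_eQ_w|+\ell^C/d$ is an envelope, with
\[
\max_eb_{w,e}=\tO(d^{-1/2}),\qquad\sum_eb_{w,e}^2=\tO(d).
\]
By Lemma~\ref{lem:lind}, the moments $\E W_w$ and $\E W_wW_{w'}$ are within a factor $e^{\tO(\sqrt d)}$ of their Gaussian values.

Flipping entry $e$ changes $\log\Xi$ by at most $C\int b_{w,e}\,d\mu$. The squares of these changes sum to $\tO(d)$ at every $\Z$. If this sum is always at most $v$, a function of independent two-valued variables has both tails bounded by $e^{-t^2/(2v)}$ \cite[Theorem 6.7]{BLM}. So \eqref{eq:conc} holds, and the proof of Lemma~\ref{lem:mu} applies to $\Z$.

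It remains to control the Hessian. For unit $v=(\xi,\eta,\zeta)\in x^\perp\times y^\perp\times z^\perp$, put
\[
\ten H_v=\xi\otimes\eta\otimes z+\xi\otimes y\otimes\zeta+x\otimes\eta\otimes\zeta\in V_w^\perp .
\]
We claim that for each fixed $\delta>0$, uniformly over flat $w$,
\begin{equation}\label{eq:hess}
\E\Big[W_w;\ \|\ten D_w\|\le\sqrt d,\ \sup_v|\ip{\Z,\ten H_v}|>(\sqrt2+3\delta)\sqrt d\Big]\le e^{-c_\delta d}\,\overline W .
\end{equation}
Since $\ip{\Z,\ten H_v}$ is a quadratic form in $v$, we may pass to a net of size $e^{O(d)}$ and replace $3\delta$ by $2\delta$.

We treat large coordinates separately, an idea also used in \cite{SS}. Let $v'$ keep only the coordinates of $v$ exceeding $d^{-1/10}$ in magnitude. There are at most $d^{1/5}$ of them. Define $\ten H_{v'}$ by the same formula. Then
\[
\ten H_v=\ten A_v+(\bm I-\Pi_w)\ten H_{v'},\qquad\ten A_v=(\bm I-\Pi_w)(\ten H_v-\ten H_{v'}).
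\]

\step{Large coordinates} There are $e^{o(d)}$ possible supports of $v'$. For a fixed support, $\ten H_{v'}$ has bounded norm and lies in a space of dimension $O(d^{2/5})$. By Hoeffding's inequality and a net, $\sup|\ip{\Z,\ten H_{v'}}|>\delta\sqrt d/2$ has probability at most $e^{-c_\delta d}$.

This event involves only $O(d^{7/5})$ entries. Setting them to zero changes $Q_w$ by $\tO(d^{9/10})$ and makes it independent of the event. So the event has weighted expectation at most $e^{-c_\delta d+o(d)}\overline W$, even after summing over supports. Finally, if $\|\ten D_w\|\le\sqrt d$, then \eqref{eq:flat} and $\|\ten H_{v'}\|_1\le3d^{7/10}$ give $|\ip{\Pi_w\Z,\ten H_{v'}}|=\tO(d^{1/5})$.

\step{Remaining coordinates} We have $\|\ten A_v\|\le C$ and $\|\ten A_v\|_\infty=\tO(d^{-3/5})$. For a small constant $b>0$ and $\beta=\ell\sqrt d$, let
\[
Q'(\Z)=\frac{b\sqrt d}\beta\log\sum_{v,\pm}e^{\pm\beta\ip{\Z,\ten A_v}}=b\sqrt d\,\max_v|\ip{\Z,\ten A_v}|+o(d).
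\]
Its derivatives are scaled cumulants under the probability weights proportional to the summands. So $C\beta(\text{weighted mean of }|\ten A_{v,e}|^3)^{1/3}$ is an envelope. This envelope is $o(1)$, and its cubes sum to $\tO(d^{9/10})$.

For Gaussian noise, $\max_v|\ip{\ten E,\ten A_v}|$ is independent of $W_w$ and is $O(1)$-Lipschitz. Its mean is at most $(\sqrt2+o(1))\sqrt d$. Indeed, Lemma~\ref{lem:chevet} and concentration bound the contribution of $\pm\ten H_v$, and the count of supports above bounds the other contribution by $o(\sqrt d)$. Lemma~\ref{lem:lind} and Gaussian concentration now give
\[
\E[W_we^{Q'(\Z)}]\le\overline W\exp\big((\sqrt2\,b+Cb^2)d+o(d)\big).
\]
Markov's inequality with $b<\delta/(2C)$ completes the proof of \eqref{eq:hess}.

\medskip
Integrate \eqref{eq:hess} over $w$ and use Lemma~\ref{lem:mu}. Whp a sample from $\mu$ has $\|\ten D_w\|\le t_0\sqrt d$ and $\sup_v|\ip{\Z,\ten H_v}|\le(\sqrt2+o(1))\sqrt d$. For $r=1$, the range of $\X^{(1)}$ and the terms of $\X^{(2)}$ containing $\theta_0$ lie in $V_w$. So \eqref{eq:F} shows that the sample is a well. Two samples have overlap above $\tau$ with probability at most $e^{-c_0\tau^2d+o(d)}$. Sample and discard as in Lemma~\ref{lem:wells}.
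\end{proof}

\subsection{Resampling the Entries}

Let $\Z^t$, $0\le t\le t_0$, be the stationary process that redraws each entry at the times of an independent rate-one Poisson clock. Entry $e$ flips at rate $p_e\in\{p,1-p\}$, by an amount $j_e$ with
\[
|j_e|=(p(1-p))^{-1/2},\qquad p_ej_e=-\Z^t_e .
\]
We choose $\mathcal W$ by applying Lemma~\ref{lem:bern} to $\Z^0$, and we will prove the theorem for $\Z^{t_0}$. The small constant $\tau$ is fixed in Lemma~\ref{lem:main}. The constants in the estimates for individual wells do not depend on it.

The entries of $\Z^{t_0}-\Z^0$ are independent, centered and bounded, and each is nonzero with probability at most $t_0$. Their subgaussian norms are $O(\log^{-1/2}(1/t_0))$, so $\E\|\Z^{t_0}-\Z^0\|_2=o(\sqrt d)$. Apply Doob's inequality to the norm of the martingale $e^t\Z^t-\Z^0$. It gives a deterministic $\iota=o(1)$ such that whp
\begin{equation}\label{eq:near}
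\|\Z^t-\Z^0\|_2\le\iota\sqrt d\qquad\text{for all }t\le t_0 .
\end{equation}

Let $\Z$ be any state within one flip of this spectral norm ball, and view $F_{\Z}$ in the chart of some $w\in\mathcal W$. Up to a constant, it differs from \eqref{eq:F} by $\nu\sum_e\Z_e\X_e(\theta)^2$. This is a bounded quadratic form in $\X(\theta)$, so its first three derivatives are bounded.

At $\theta=0$, its first two derivatives are $\tO(d^{-1/2})$. To see this, write each as a sum of evaluations of $\Z$ on three entrywise products of vectors. At least two of the products contain one of the flat vectors $x,y,z$, and so have norm $O(\ell/\sqrt d)$.

It follows that $c\bm I\preceq\nabla^2F_{\Z}\preceq C\bm I$ on a ball of constant radius. This ball contains a unique critical point $\theta_w(\Z)=o(1)$, and $\|\theta_w(\Z^0)\|\le Ct_0$.

\begin{lemma}\label{lem:flip}
Suppose $\|\Z-\Z^0\|_2\le\iota\sqrt d$. Evaluating at $\theta_w(\Z)$, put
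\[
\bm G=(\nabla^2F_{\Z})^{-1},\qquad m_e=2d^{-1/2}\bm G\nabla\X_e,\qquad\omega=d^{-1/2}+\max_e\big(|\X_e|+\|\nabla\X_e\|\big).
\]
Flipping entry $e$ moves $\theta_w$ by $\Delta_e=j_em_e+n_e$, where for every vector $v$
\[
\sum_e\ip{v,m_e}^2\le\frac Cd\|v\|^2,\qquad\sum_e|\ip{v,n_e}|\le C\|v\|,\qquad\sum_e\|n_e\|^2\le C\omega^2 .
\]
\end{lemma}
\begin{proof}
The chart has dimension $O(d)$ and bounded derivatives. Hence $\|\nabla\X_e\|$ and $\|\nabla^2\X_e\|_2$ are bounded, and
\[
\sum_e\X_e^2\le C,\quad\sum_e\ip{v,\nabla\X_e}^2\le C\|v\|^2,\quad\sum_e\|\nabla\X_e\|^2\le Cd,\quad\sum_e\|\nabla^2\X_ev\|^2\le Cd\|v\|^2 .
\]
The first claim follows. Put $k_e=\nu\X_e-d^{-1/2}$. The flip adds $2j_ek_e\nabla\X_e$ to the gradient, so strong convexity gives $\|\Delta_e\|\le C|k_e|\|\nabla\X_e\|$. Therefore
\[
\sum_e\|\Delta_e\|^2\le C,\qquad\sum_ek_e^2\|\nabla^2\X_ev\|^2\le C\|v\|^2 .
\]
Expanding the new gradient around the old critical point gives
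\[
n_e=-2\nu j_e\big(\X_e+\ip{\nabla\X_e,\Delta_e}\big)\bm G\nabla\X_e-2j_ek_e\bm G\nabla^2\X_e\,\Delta_e+O(\|\Delta_e\|^2).
\]
The second claim follows by Cauchy--Schwarz, term by term. The third follows from $\|n_e\|\le C\omega(|\X_e|+\|\Delta_e\|)$.
\end{proof}

\subsection{Main Step: Moving Wells Away from the Signal}

Let $x(\theta),y(\theta),z(\theta)$ be the factors in the chart of $w$. They are affine in $\theta$. We measure coherence and correlation with the signal by
\[
\psi_1=\sum_{v\in\{x,y,z\}}\sum_{i=1}^d\big(\sqrt d\,|v_i(\theta)|-M\big)_+^2,\qquad\psi_2=\sum_{v\in\{x,y,z\}}\ip{\bm 1,v(\theta)}^2 .
\]

\begin{lemma}\label{lem:main}
If $\tau$ is small enough, then whp at least $e^{-o(d)}|\mathcal W|$ wells satisfy $\psi_1\le1$ and $\psi_2\le2\ell^{-5}/d$ at $\theta_w(\Z^{t_0})$.
\end{lemma}
\begin{proof}
For a constant $K\ge1$ chosen below, define
\[
\beta_1=\frac K{t_0-t+d^{-1}},\qquad\beta_2=\frac K{t_0-t+d^{-2}},\qquad U_w=\beta_1\psi_1+\beta_2\psi_2,\qquad\Lambda_w^2=\beta_1^2\psi_1+\beta_2^2\psi_2,
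\]
evaluated at $\theta_w(\Z^t)$. Our potential is the soft minimum
\[
\Phi_t=-\log\Big(\frac1{|\mathcal W|}\sum_{w\in\mathcal W}e^{-U_w}\Big)\ge0 .
\]
The growth of $\beta_1,\beta_2$ increases $\Phi$. We show that flips compensate for this, because they move different wells in nearly uncorrelated ways.

Stop the process when $\Phi_t>D$ or the bound in \eqref{eq:near} fails. Write $[\,\cdot\,]$ for averaging over independent $w,w'$ drawn with probabilities proportional to $e^{-U_w}$. Call $w$ \emph{active} if $U_w\le2D$. Before stopping, inactive wells have total probability at most $e^{-D}$, and each well has probability at most $e^D/|\mathcal W|=o(1)$. All quantities averaged below are $d^{O(1)}$, so inactive wells contribute $o(1)$. Until $K$ is chosen, constants $c,C$ do not depend on it.

\step{Gradient of the penalty} Put $\xi_w=d^{-1/2}\nabla_\theta U_w$. The gradient of $\psi_j$ with respect to the factors has norm $2\sqrt{d\psi_j}$. For $\psi_2$, its part in each mode is a multiple of $\bm 1$. For $\psi_1$, it is supported on $O(d/M^2)$ coordinates. On those coordinates, $\bm 1/\sqrt d$ and the flat vectors $x,y,z$ have norm $o(1)$. Thus the two gradients are nearly orthogonal to each other and to $x,y,z$. Projecting onto the chart gives
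\begin{equation}\label{eq:xi}
c\Lambda_w\le\|\xi_w\|\le C\Lambda_w,\qquad\|\xi_w\|_\infty\le C\big(\beta_1\sqrt{\psi_1}+\beta_2\sqrt{\psi_2/d}\big).
\end{equation}
For an active well, the last expression is at most $C\sqrt{KDd}$.

\step{Effect of a flip} Define a tensor $\ten G_w$ by $\ten G_{w,e}=\ip{\nabla U_w,m_e}=2\ip{\bm G\xi_w,\nabla\X_e}$. It is the derivative of the chart at $\theta_w$ in direction $2\bm G\xi_w$. So it has bounded rank and norm at most $C\Lambda_w$. Write the change in $U_w$ caused by flipping $e$ as $j_e\ten G_{w,e}+r_{w,e}$. We claim that active wells satisfy
\begin{equation}\label{eq:rem}
\sum_e|r_{w,e}|\le C\sqrt d\,\Lambda_w+C\beta_2d\ell^{-8}.
\end{equation}
By Lemma~\ref{lem:flip}, the terms $\ip{\nabla U_w,n_e}$ contribute at most $C\sqrt d\,\Lambda_w$. The second order remainders of $\psi_2$ sum to at most $C(1+d\omega^2)$.

For $\psi_1$, consider $(|s|-M)_+^2$ at a scaled coordinate $s$. Split its increment as $h_1+h_2$, with $h_1$ coming from $j_em_e$ and $h_2$ from $n_e$. Since $|h_1|\le C\le M/2$, the remainder is at most $2h_1^2\,1_{|s|>M/2}+2h_2^2$. Only $O(d/M^2)$ coordinates have $|s|>M/2$, and for each coordinate $\sum_eh_1^2\le C$. So these remainders sum to at most $C(d/M^2+d\omega^2)$.

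An active well has $\psi_1\le2D$, so its factors have squared coordinates $O(\ell^{-5})$. Hence $\omega=O(\ell^{-5})$. As $\beta_1\le\beta_2$, this proves \eqref{eq:rem}.

\step{Different wells move differently} We claim that distinct active wells satisfy
\begin{equation}\label{eq:gain}
\sum_e\min\big\{(\ten G_{w,e}-\ten G_{w',e})^2,1\big\}\ge c(\Lambda_w^2+\Lambda_{w'}^2).
\end{equation}
Use the test tensor $\ten V_w=\X^{(1)}(\xi_w)\in V_w$. By flatness and \eqref{eq:xi},
\[
\|\ten V_w\|_\infty\le C\sqrt{KDd}\;\ell^2/d=o(1).
\]
Since $\theta_w=o(1)$, we have $\|\ten G_w-2\X^{(1)}(\bm G\xi_w)\|=o(\Lambda_w)$. Positivity of $\bm G$ gives $\ip{\ten G_w,\ten V_w}\ge c\Lambda_w^2$, and \eqref{eq:angle} gives $|\ip{\ten G_w,\ten V_{w'}}|\le(C\tau+o(1))\Lambda_w\Lambda_{w'}$.

Put $\ten H=\ten G_w-\ten G_{w'}$, $\ten V=\ten V_w-\ten V_{w'}$ and $S^2=\Lambda_w^2+\Lambda_{w'}^2$. Fix $\tau$ small enough that $\ip{\ten H,\ten V}\ge cS^2$. Splitting the entries according to whether $|\ten H_e|\le1$,
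\[
cS^2\le\|\ten V\|\Big(\sum_e\min\{\ten H_e^2,1\}\Big)^{1/2}+\|\ten V\|_\infty\|\ten H\|^2 .
\]
Since $\|\ten V\|,\|\ten H\|\le CS$ and $\|\ten V\|_\infty=o(1)$, this proves \eqref{eq:gain}.

\step{Drift of the potential} For any real numbers $Y_w$,
\[
-\log[e^{-Y_w}]\le[Y_w]-\tfrac1{24}\big[\min\{(Y_w-Y_{w'})^2,1\}\big].
\]
To check this, center $Y$, and use $e^y\ge1+y+\frac13\min\{y^2,1\}$, $\log(1+s)\ge s/2$ on $[0,1]$, and
\[
\min\{(y-y')^2,1\}\le2\min\{y^2,1\}+2\min\{y'^2,1\}.
\]
The last inequality also gives $\min\{(y+y')^2,1\}\ge\frac12\min\{y^2,1\}-|y'|$. So flipping $e$ changes $\Phi$ by at most
\[
j_e[\ten G_{w,e}]+C[\,|r_{w,e}|\,]-c\big[\min\{(\ten G_{w,e}-\ten G_{w',e})^2,1\}\big].
\]
Sum with the rates $p_e$. The first terms give $-[\ip{\Z^t,\ten G_w}]\le C\sqrt d\,[\Lambda_w]$. Between flips, $\Phi$ grows at rate $[\Lambda_w^2]/K$. By \eqref{eq:rem} and \eqref{eq:gain}, the total drift is at most
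\[
\big[(K^{-1}-c)\Lambda_w^2+C\sqrt d\,\Lambda_w\big]+C\beta_2d\ell^{-8}+o(1).
\]
Fix $K\ge2/c$. Completing the square bounds the drift by $Cd+C\beta_2d\ell^{-8}$.

Initially $\psi_1,\psi_2\le Cdt_0^2$, since $w$ is flat and $\|\theta_w\|\le Ct_0$. So $\Phi_0\le Cdt_0$. Also $\int_0^{t_0}\beta_2\,dt\le C\ell$. By Dynkin's formula, the stopped potential has expectation at most $Cd\ell^{-6}$. By Markov's inequality, it exceeds $D$ with probability $O(1/\ell)$.

Hence whp the process reaches time $t_0$ with $\Phi_{t_0}\le D$. At least a fraction $e^{-D}-e^{-2D}$ of the wells are then active. At that time $\beta_1=Kd$ and $\beta_2=Kd^2$, so they satisfy the stated bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}

\begin{proof}
The tensor $\Z^{t_0}$ has the law of the sampling noise. Consider any of the exponentially many wells given by Lemma~\ref{lem:main}. Its factors have inner products of magnitude at most $\rho=2\ell^{-5/2}/d$ with $\bm 1/\sqrt d$.

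Since $d\rho\to0$, Lemma~\ref{lem:hide} applies to \eqref{eq:comp} with $\chi=-2d/\nu$. It gives a local minimizer within $\rho$ of $\theta_w$. The factors of this minimizer have norm $1+o(1)$ and coordinates of magnitude at most $(M+1)/\sqrt d+\rho$, which proves incoherence.

The tensor has norm $(u+o(1))\nu/d$. Its loss is $L_{\rm comp}(0)+O(d^{-2})=1+o(1)$, whereas $L_{\rm comp}(\T)=0$. Different wells give different minimizers, because their overlaps are at most $\tau+o(1)$.
\end{proof}

\section{Conclusion}

The absence of spurious local minima in \cite{FG} depends on having exact data. Near the origin the signal is flat to high order, and noise creates exponentially many minima there. For rank one they persist until the noise falls below $e^{-\gamma_1d}$. No restricted isometry constant $\delta>0$ and no fixed sampling rate $p<1$ guarantees a benign landscape for these objectives.

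Our results are asymptotic, and $\gamma_1\approx0.0132$ is small. They do not show that randomly initialized local search reaches these minima, and they do not rule out benign objectives of a different form. Theorem~\ref{thm:comp} covers rank-one tensors with entries of equal magnitude at fixed $p$. It remains open to extend it to general incoherent tensors and to $p\to0$, and to find the sharp noise exponent for $r\ge2$.

\begin{thebibliography}{99}\small
\bibitem{AC} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
\bibitem{AHLL} E. Agyei-Kodie, L. Huang, S. Li and X. Liang. Strict-saddle landscapes and multi-rank geometry in low-tubal-rank tensor sensing. arXiv:2609.37865, 2026.
\bibitem{AZ} G. Anderson and O. Zeitouni. A CLT for a band matrix model. Probab. Theory Related Fields, 2006.
\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v Cern\'y. Random matrices and complexity of spin glasses. Comm. Pure Appl. Math., 2013.
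\bibitem{AW} J.-M. Aza\"is and M. Wschebor. Level Sets and Extrema of Random Processes and Fields. Wiley, 2009.
\bibitem{BH} P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. Neural Networks, 1989.
\bibitem{BS} E. Bates and Y. Sohn. Balanced multi-species spin glasses. Preprint, 2025.
\bibitem{BMMN} G. Ben Arous, S. Mei, A. Montanari and M. Nica. The landscape of the spiked tensor model. Comm. Pure Appl. Math., 2019.
\bibitem{BNS} S. Bhojanapalli, B. Neyshabur and N. Srebro. Global optimality of local search for low rank matrix recovery. NeurIPS, 2016.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. Concentration Inequalities. Oxford University Press, 2013.
\bibitem{CLPC} C. Cai, G. Li, H. V. Poor and Y. Chen. Nonconvex low-rank tensor completion from noisy data. NeurIPS, 2019.
\bibitem{Cha} S. Chatterjee. A generalization of the Lindeberg principle. Ann. Probab., 2006.
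\bibitem{DM} S. Dartois and B. McKenna. Injective norm of real and complex random tensors I. Preprint, 2024.
\bibitem{FG} A. Frandsen and R. Ge. Optimization landscape of Tucker decomposition. arXiv:2006.16297, 2020.
\bibitem{Fri} A. Frieze. On the independence number of random graphs. Discrete Math., 1990.
\bibitem{FWBH} Z. Furman, S. W\"aldchen, Y. Bei and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.
\bibitem{GJZ} R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. ICML, 2017.
\bibitem{GLM} R. Ge, J. D. Lee and T. Ma. Matrix completion has no spurious local minimum. NeurIPS, 2016.
\bibitem{Gor} Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
\bibitem{GZ} A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. Electron. Commun. Probab., 2000.
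\bibitem{IAVD} M. Ishteva, P.-A. Absil, S. Van Huffel and L. De Lathauwer. Tucker compression and local optima. Chemometr. Intell. Lab. Syst., 2011.
\bibitem{Kiv} P. Kivimae. The ground state energy and concentration of complexity in spherical bipartite models. Comm. Math. Phys., 2023.
\bibitem{RSS} H. Rauhut, R. Schneider and \v Z. Stojanac. Low rank tensor recovery via iterative hard thresholding. Linear Algebra Appl., 2017.
\bibitem{RBBC} V. Ros, G. Ben Arous, G. Biroli and C. Cammarota. Complex energy landscapes in spiked-tensor and simple glassy models. Phys. Rev. X, 2019.
\bibitem{SS} M. Sawhney and M. Sellke. Free energy universality of spherical spin glasses. Preprint, 2024.
\bibitem{Sub} E. Subag. The complexity of spherical $p$-spin models: a second moment approach. Ann. Probab., 2017.
\bibitem{XY} D. Xia and M. Yuan. On polynomial time methods for exact low rank tensor completion. arXiv:1702.06980, 2017.
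\bibitem{ZX} A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. IEEE Trans. Inform. Theory, 2018.
\end{thebibliography}

\end{document}
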